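# How long does a stochastic secant test take? Convergence and complexity of the heavy ball method with the NGD stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method SNGDh of Chung, Hoai and Chung reduces its stepsize when the newly drawn sample shows large curvature along the previous step, a step that earlier samples produced. We ask whether such a test can find a stable stepsize, and how long this takes. Let $\eta_0$ be the threshold of the test and $\gamma$ the momentum. If $\eta_0\le c(1-\gamma)$, we prove almost sure guarantees on smooth convex finite sums, with no problem-dependent parameter. The waiting time, however, depends on the number $d$ of components. For strongly convex problems whose components share a minimizer, the worst-case iteration count grows with exponent $p$ in $d$. We show that $p=1$ if $\eta_0\le c(1-\gamma)^2$, that $p=\Theta(\eta_0^{1/3}(1-\gamma)^{-5/6})$ if $C(1-\gamma)^2\le\eta_0\le c(1-\gamma)$, and that $p=\infty$ if $\eta_0>2(1-\gamma)$. Here $c$ and $C$ are absolute constants.

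**Key words.** Stochastic heavy ball, adaptive stepsize, local Lipschitz estimate, interpolation, lower bounds.

**AMS subject classifications.** 90C15, 90C25, 65K05, 90C60.

## 1 Introduction

Training a model on $d$ data points leads to the problem
$$\min_{x\in\mathbb R^n}\ f(x)=\frac1d\sum_{i=1}^d f_i(x).\tag{1}$$
A standard solver is the stochastic form of Polyak's heavy ball method [1]. For convex $L$-smooth components and momentum $\gamma$, it is stable with stepsizes of order $(1-\gamma)/L$, see [2]. Since $L$ is rarely known, the rules AdGD [3] and NGD [4] replace it by a ratio of gradient differences to iterate differences.

Chung, Hoai and Chung [5] combined NGD with momentum and sampling. Their method SNGDh draws an index $\xi_k$ and lowers the stepsize $\lambda_{k-1}$ exactly when
$$\lambda_{k-1}\|\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(x_{k-1})\|>\eta_0\|x_k-x_{k-1}\|.\tag{2}$$
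They allow any $\eta_0>0$. Their analysis, which treats nonconvex objectives, uses (2) only to confine the stepsize to an interval $[\lambda_{\min},\lambda_{\max}]$. The resulting bound [5, Theorem 4.1] improves on the assumed bound for the gradients only if $\lambda_{\max}<2(1-\gamma)/L$.

It is not obvious that the test achieves anything by itself. It examines the new component along the old step, and that component is about to push the iterate in a different direction. This leads to our question:

*Does the test (2) find a stable stepsize, and how many iterations does it need?*

Earlier analyses of stochastic secant rules obtain stability by other means.

- AdSGD [3, Theorem 3] uses the same ratio as (2). It assumes $\mu$-strongly convex components and a parameter below $\mu/(2L)$. Under interpolation it gains a constant factor in accuracy every $O(L^2/\mu^2)$ iterations.
- Aujol, Bigot and Castera [6] test the previous sample. Their guarantees rely on square-summable stepsizes, and their rates are sublinear.
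- Ji and Lan [7] obtain optimal rates using function values and separate batches of adaptively chosen size.

Outside this family, linear convergence under interpolation is known for line search and Polyak stepsizes, which use function values [8, 9], and for AdaGrad-Norm [10].

**Contributions:** Put $\beta=1-\gamma$. Below, $c_0>0$ is an absolute constant.

(i) **The test works.** If $\eta_0\le c_0\beta$, then on smooth convex finite sums SNGDh almost surely reaches a noise level that is independent of $L$, $\lambda_0$ and $\lambda_{\max}$. Under interpolation its iterates converge to a solution (Theorem 3.1), and they do so linearly if $f$ is strongly convex (Theorem 3.2). To our knowledge, these are the first such guarantees for a single-sample secant rule with nonvanishing stepsizes and no problem-dependent parameter.

(ii) **It can be very slow.** Even for a fixed condition number, the worst-case iteration count grows with $d$. We prove upper and lower bounds on its exponent $p$ that match up to absolute factors (Theorem 4.3):

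| Threshold | Exponent of $d$ |
|---|---|
| $\eta_0\le c_0\beta^2$ | $p=1$ |
| $10^5\beta^2\le\eta_0\le c_0\beta$ | $p=\Theta(\eta_0^{1/3}\beta^{-5/6})$ |
| $\eta_0>2\beta$ | $p=\infty$ |

Thus $p$ passes from $1$ to order $\beta^{-1/6}$ when $\eta_0$ changes by a constant factor near $\beta^2$. It then grows to order $\beta^{-1/2}$ before convergence is lost.

The upper bounds rest on the following observation. The test can fire only a limited number of times. Hence the method must eventually pass even the tests that it would have run on unlikely sample sequences, such as $m$ consecutive draws of one index. These hypothetical tests control the stochastic gradients, and the required $m$ determines the exponent.

Section 2 states the algorithm and our assumptions. Section 3 proves convergence, and Section 4 proves the lower bounds.

## 2 Preliminaries

**Assumption 2.1.** *Each $f_i$ is convex, $L$-smooth and bounded below. The set $X^*$ of minimizers of $f$ is nonempty.*

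We write $f_*=\min f$, $F=f-f_*$ and $\Delta=f_*-\frac1d\sum_i\inf f_i\ge0$. The case $\Delta=0$, in which every $x^*\in X^*$ minimizes every $f_i$, is called *interpolation*.

We study [5, Algorithm 3] with indices $\xi_0,\xi_1,\dots$ that are independent and uniform on $\{1,\dots,d\}$.

> **Algorithm 1 (SNGDh).** Choose $x_0$, $0<\lambda_0<\lambda_{\max}$, $0<\eta_1<\eta_0$, $0\le\gamma<1$ and positive numbers $\varepsilon_k$. Set $v_1=\nabla f_{\xi_0}(x_0)$ and $x_1=x_0-\lambda_0v_1$. For $k=1,2,\dots$:
>
> 1. If (2) holds, perform a *reset*: $\lambda_k=\eta_1\|x_k-x_{k-1}\|/\|\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(x_{k-1})\|$.
> 2. Otherwise set $\lambda_k=\min\{(1+\varepsilon_{k-1})\lambda_{k-1},\lambda_{\max}\}$.
> 3. Set $v_{k+1}=\gamma v_k+\nabla f_{\xi_k}(x_k)$ and $x_{k+1}=x_k-\lambda_kv_{k+1}$.

**Definition 2.1.** Let $\mathcal C_d(\mu,L)$ be the class of problems (1), in any dimension, that satisfy Assumption 2.1, have $\Delta=0$, and have $\mu$-strongly convex $f$. Fix the parameters of Algorithm 1. Let $N_d(\mu,L,\nu)\in[1,\infty]$ be the least $K$ such that
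$$\mathbb P\big(\|x_k-x^*\|\le\nu\|x_0-x^*\|\big)\ge\tfrac23$$
for all $k\ge K$, all problems in $\mathcal C_d(\mu,L)$ and all $x_0$. The **complexity exponent** is
$$p=\sup_{0<\mu\le L,\ 0<\nu<1}\ \limsup_{d\to\infty}\frac{\log N_d(\mu,L,\nu)}{\log d}.$$

For comparison, SGD with stepsize $1/L$ has exponent $0$.

Throughout, $\mathbb E_k$ and $\mathbb P_k$ are conditional on $\xi_0,\dots,\xi_{k-1}$, and
$$\beta=1-\gamma,\qquad M=\eta_0^{1/3}\beta^{-5/6},\qquad s_k=x_k-x_{k-1},\qquad\theta_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad\mathcal E_K=\sum_{k<K}\varepsilon_k,$$
$$G_k^2=\frac{\lambda_{k-1}^2}{d}\sum_i\|\nabla f_i(x_k)\|^2,\qquad\Phi_k=\lambda_{k-1}\big(F(x_k)+\Delta\big).$$
The letter $C$ denotes absolute constants. The letter $D$ denotes constants that may depend on $\mu$, $L$ and the parameters of the algorithm, but not on $d$ or $n$. Both may change from line to line.

The next lemma is a quantitative form of [5, Lemmas 3.2 and 4.1].

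**Lemma 2.1.** *Under Assumption 2.1, $\lambda_{\min}:=\min\{\lambda_0,\eta_1/L\}\le\lambda_k\le\lambda_{\max}$. The number of resets in iterations $1,\dots,K$ is at most*
$$R_K=\frac{\log(\lambda_0/\lambda_{\min})+\mathcal E_K}{\log(\eta_0/\eta_1)},$$
*and $\sum_{k=1}^K|\theta_k-1|\le\mathcal E_K+R_K$.*

*Proof.* A reset gives $\lambda_k\ge\eta_1/L$ and $0<\theta_k<\eta_1/\eta_0$. Any other iteration gives $1\le\theta_k\le1+\varepsilon_{k-1}$. This proves the bounds on $\lambda_k$. The other claims follow from $\prod_{k=1}^K\theta_k\ge\lambda_{\min}/\lambda_0$. □

## 3 Convergence analysis of SNGDh

In this section Assumption 2.1 holds and $\varepsilon_k\to0$.

### 3.1 A Lyapunov inequality

Fix $x^*\in X^*$ and define
$$V_k=\|\beta(x_{k-1}-x^*)+s_k\|^2+\tfrac14\|s_k\|^2+\tfrac52\gamma\lambda_{k-1}F(x_{k-1}),$$
$$\Pi_k=\prod_{j=1}^{k-1}(1+3|\theta_j-1|)^2,\qquad U_k=V_k/\Pi_k.$$
Functions like $V_k$ go back to [11] and are also used in [2, 5]. The factor $\Pi_k$ absorbs the dependence of the stepsize on the current sample. By Lemma 2.1, $\log\Pi_K\le6(\mathcal E_K+R_K)$.

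**Lemma 3.1.** *For all $k\ge1$,*
$$\mathbb E_kU_{k+1}\le U_k-\Pi_k^{-1}\Big(2\beta\lambda_{k-1}F(x_k)+\tfrac\beta4\|s_k\|^2-\tfrac54G_k^2\Big).\tag{3}$$

*Proof.* Put $\lambda=\lambda_{k-1}$ and $\tilde s=\gamma s_k-\lambda\nabla f_{\xi_k}(x_k)$, so that $s_{k+1}=\theta_k\tilde s$. Let
$$z(\theta)=\big(\beta(x_k-x^*)+\theta\tilde s,\ \tfrac12\theta\tilde s\big),\qquad\tilde V=\|z(1)\|^2+\tfrac52\gamma\lambda F(x_k).$$
Since $\|z(\theta)-z(1)\|\le\sqrt5\,|\theta-1|\,\|z(1)\|$, we have $V_{k+1}\le(1+3|\theta_k-1|)^2\tilde V$. Hence $U_{k+1}\le\tilde V/\Pi_k$. Next,
$$\mathbb E_k\|z(1)\|^2=\|\beta(x_k-x^*)+\gamma s_k\|^2+\tfrac{\gamma^2}4\|s_k\|^2-2\beta\lambda\langle\nabla f(x_k),x_k-x^*\rangle-\tfrac52\gamma\lambda\langle\nabla f(x_k),s_k\rangle+\tfrac54G_k^2.$$
The first term on the right equals the first term of $V_k$. By convexity, the two inner products are at least $F(x_k)$ and $F(x_k)-F(x_{k-1})$, respectively. As $1-\gamma^2\ge\beta$, (3) follows. □

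Our task is therefore to show that, for most $k$,
$$G_k^2\le\beta\big(\tfrac32\Phi_k+\tfrac1{10}\|s_k\|^2\big).\tag{4}$$

### 3.2 Tests that might have been run

Call iteration $k$ *exposed* if (2) holds for at least one value of $\xi_k$. This is decided by $\xi_0,\dots,\xi_{k-1}$.

Let integers $m\ge0$, $T\ge1$ and a number $\delta>0$ be given. Choose $k_0\ge1$ such that $(1+\varepsilon_j)^T\le1.01$ for all $j\ge k_0-1$. Let $A_k$ be the event that none of the iterations $k,\dots,k+T$ is exposed. We call $k$ *good* if
$$k\ge k_0\quad\text{and}\quad\mathbb P_k(A_k^c)\le\delta d^{-m},$$
and *bad* otherwise.

**Lemma 3.2.** *The number $\mathcal N_K$ of bad indices in $\{1,\dots,K\}$ satisfies*
$$\mathbb E\,\mathcal N_K\le k_0+(T+1)\delta^{-1}d^{m+1}R_{K+T}.$$

*Proof.* An exposed iteration is a reset with conditional probability at least $1/d$. By Lemma 2.1, the expected number of exposed iterations up to $K+T$ is therefore at most $dR_{K+T}$. Hence $\sum_{k\le K}\mathbb P(A_k^c)\le(T+1)dR_{K+T}$. Now apply Markov's inequality to each $\mathbb P_k(A_k^c)$. □

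For the rest of this subsection we fix a good $k$ and condition on $\xi_0,\dots,\xi_{k-1}$. We drop the index $k$ from $s_k,G_k,\Phi_k,A_k$, and set
$$\phi_i=\lambda_{k-1}(f_i-\inf f_i)\ge0,\qquad g_i=\nabla\phi_i(x_k),\qquad\bar g=\frac1d\sum_ig_i,\qquad\zeta_l=\xi_{k+l}.$$
The averages of $\phi_i(x_k)$ and $\|g_i\|^2$ over $i$ are $\Phi$ and $G^2$.

For $0\le j<T$, let $r_j\in[1,1.01]$ be the value that $\lambda_{k+j}/\lambda_{k-1}$ takes in the absence of resets. It does not depend on the $\zeta_l$. On $A$,
$$s_{k+j+1}=r_j\Big(\gamma^{j+1}s-\sum_{l=0}^j\gamma^{j-l}\nabla\phi_{\zeta_l}(x_{k+l})\Big).$$
Let $\hat s_j$ be the right-hand side with each $\nabla\phi_{\zeta_l}(x_{k+l})$ replaced by $g_{\zeta_l}$. It is defined on $A^c$ as well. Put
$$\hat S=\sum_{j<T}\|\hat s_j\|,\qquad\hat X=\sum_{j<T}\hat s_j=b_*s-\sum_{l<T}b_lg_{\zeta_l},$$
where $b_l=\sum_{j=l}^{T-1}r_j\gamma^{j-l}$ and $b_*=\gamma b_0$. All these coefficients are at most $B:=1.01\min\{T,1/\beta\}$.

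**Lemma 3.3.** *Suppose that $\eta_0TB\le\frac12$. Let $w$ be a probability vector, possibly depending on the $\zeta_l$, and let $u=\sum_iw_ig_i$. Then*
$$-\langle u,\hat X\rangle\le\sum_iw_i\phi_i(x_k)+4\eta_0\hat S^2+\big(2\eta_0TB+\mathbf 1_{A^c}\big)\|u\|\hat S.\tag{5}$$

*Proof.* On $A^c$ this follows from $\|\hat X\|\le\hat S$. On $A$, put $S=\sum_{j<T}\|s_{k+j+1}\|$. Every component passes every test in the window, and the stepsizes are at least $\lambda_{k-1}$. Hence
$$\|\nabla\phi_i(x_{k+j})-g_i\|\le\eta_0S\qquad\text{for all $i$ and all $j\le T$}.$$
It follows that $\sum_j\|s_{k+j+1}-\hat s_j\|\le\eta_0TBS$. Consequently $S\le2\hat S$ and $\|x_{k+T}-x_k-\hat X\|\le2\eta_0TB\hat S$. By convexity,
$$0\le\phi_i(x_{k+T})\le\phi_i(x_k)+\sum_{j=1}^{T}\langle\nabla\phi_i(x_{k+j}),s_{k+j}\rangle\le\phi_i(x_k)+\langle g_i,x_{k+T}-x_k\rangle+\eta_0S^2.$$
Averaging with the weights $w_i$ gives (5). □

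We first apply (5) to $m$ draws of a single index followed by $t$ ordinary draws. Call a pair $(m,t)$ of positive integers *admissible* if, with $T=m+t$,
$$t\le1/\beta,\qquad\min\{T,1/\beta\}\le2t,\qquad\eta_0Tt\sqrt{T/m}\le c_1.$$
The absolute constant $c_1\in(0,\frac16]$ is fixed in the next proof.

**Lemma 3.4.** *Let $(m,t)$ be admissible, $T=m+t$ and $\delta=c_1^2/T$. Then every good $k$ satisfies*
$$G_k^2\le\frac{16}{mt}\big(\Phi_k+19\|s_k\|^2\big).\tag{6}$$

*Proof.* We have $B\le3t$, so Lemma 3.3 applies. Take $i$ uniform, $\zeta_0=\dots=\zeta_{m-1}=i$, and the remaining $\zeta_l$ independent and uniform. Write $\mathbb E'$ for this law, and take $u=g_i$. Each run $(i,\dots,i)$ has probability $d^{-m}$ under $\mathbb P_k$. Since $k$ is good, $A^c$ has conditional probability at most $\delta$ given any value of $i$.

For integers $j\le1/\beta$, Bernoulli's inequality gives $\sum_{l<j}\gamma^l\ge j/2$. Hence $\sum_{l<m}b_l\ge mt/2$ and $\sum_{l\ge m}b_l\ge t^2/4$. With $Q=mtG^2+t^2\|\bar g\|^2$, we obtain
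$$-\mathbb E'\langle u,\hat X\rangle\ge\tfrac{mt}2G^2+\tfrac{t^2}4\|\bar g\|^2-3t\|\bar g\|\|s\|\ge\tfrac18Q-18\|s\|^2.$$
For $l\ge m$, split $g_{\zeta_l}$ into $\bar g$ and a centered part. The centered parts are independent, so Minkowski's inequality gives
$$(\mathbb E'\hat S^2)^{1/2}\le B\|s\|+mBG+tB\|\bar g\|+1.01\,t^{3/2}G.$$
Thus $\mathbb E'\hat S^2\le CTt(Q+\|s\|^2)$. Moreover $\mathbb E'\|u\|^2=G^2\le Q/(mt)$ and $\mathbb E'[\mathbf 1_{A^c}\|u\|^2]\le\delta G^2$. Taking expectations in (5) and using Cauchy–Schwarz, we get
$$\tfrac18Q-18\|s\|^2\le\Phi+C\big(\eta_0Tt+\sqrt\delta\big)\sqrt{T/m}\,\big(Q+\|s\|^2\big)\le\Phi+2Cc_1\big(Q+\|s\|^2\big).$$
Choose $c_1$ with $2Cc_1\le\frac1{16}$. Then $Q\le16(\Phi+19\|s\|^2)$, which implies (6). □

Put $P_0=3040/\beta$ and $P_1=c_1/(12\eta_0)$. Inequality (6) implies (4) as soon as $mt\ge P_0$.

**Lemma 3.5.** *Suppose that $P_0\le P_1$. Then:*

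*(i) some admissible pair has $mt\ge P_1$;*

*(ii) some admissible pair has $mt\ge P_0$ and $m\le C(1+M)$.*

*Proof.* (i) For $P\in[P_0,P_1]$, put $t=\min\{\lfloor1/\beta\rfloor,\lceil\sqrt P\rceil\}$ and $m=\max\{t,\lceil P/t\rceil\}$. Either $m=t$ or $t=\lfloor1/\beta\rfloor$, so the first two conditions of admissibility hold. Also $P\le mt\le4P$ and $T\le2m$. Therefore $\eta_0Tt\sqrt{T/m}\le12\eta_0P\le c_1$. Take $P=P_1$.

(ii) Let $m'=\lceil C_1(1+M)\rceil$, where $C_1\ge6080$ and $16\cdot3040^{5/2}\le c_1C_1^3$. If $m'\ge\sqrt{P_0}$, the pair constructed above for $P=P_0$ has $m\le\max\{\lceil\sqrt{P_0}\rceil,6080\}\le m'$.

Otherwise take $m=m'$ and $t=\lceil P_0/m\rceil$. Then $m\le t\le2P_0/m\le1/\beta$, and
$$\eta_0Tt\sqrt{T/m}\le16\,\eta_0P_0^{5/2}m^{-3}=16\cdot3040^{5/2}(M/m)^3\le c_1.\qquad\square$$

For smaller thresholds no repeated draws are needed.

**Lemma 3.6.** *There is an absolute constant $c_2>0$ with the following property. Let $\eta_0\le c_2\beta^2$ and let the problem belong to $\mathcal C_d(\mu,L)$. Take $m=0$, $T=\lceil100/\beta\rceil$, and a sufficiently small $\delta$ independent of $d$ and $n$. Then every good $k$ satisfies (4).*

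*Proof.* Here $B=1.01/\beta$, and $\eta_0TB\le\frac12$ if $c_2$ is small. Let $B_1=\sum_lb_l$ and $B_2=\sum_lb_l^2$. From $b_l\ge(1-\gamma^{T-l})/\beta$ we get
$$B_1\ge0.99\,T/\beta,\qquad0.99/\beta\le B_1/T\le B_2/B_1\le B.$$
Use (5) with $u=B_1^{-1}\sum_lb_lg_{\zeta_l}$, and set $Q=\frac{0.99}\beta G^2+\frac T{3\beta}\|\bar g\|^2$. Since $b_*\langle\bar g,s\rangle\le\frac T{2\beta}\|\bar g\|^2+\frac1{100}\|s\|^2$,
$$-\mathbb E_k\langle u,\hat X\rangle=\frac{B_2}{B_1}G^2+\Big(B_1-\frac{B_2}{B_1}\Big)\|\bar g\|^2-b_*\langle\bar g,s\rangle\ge Q-\frac{\|s\|^2}{100}.$$
As in Lemma 3.4, $(\mathbb E_k\hat S^2)^{1/2}\le B\|s\|+TB\|\bar g\|+1.01\,TG/\sqrt\beta$. Therefore
$$\mathbb E_k\hat S^2\le C\beta^{-2}(Q+\|s\|^2),\qquad\mathbb E_k\|u\|^2\le\|\bar g\|^2+\frac{B_2}{B_1^2}G^2\le C\beta^2Q.$$
The two terms of (5) that contain $\eta_0$ thus have total expectation at most $C\eta_0\beta^{-2}(Q+\|s\|^2)$. For small $c_2$ this is at most $(Q+\|s\|^2)/100$.

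Interpolation and strong convexity give $\max_i\|g_i\|^2\le2\lambda_{\max}L^2\Phi/\mu$. Hence $\|u\|\hat S\le D(\Phi+\|s\|^2)$ for every outcome. With $\delta=1/(100D)$, the term containing $\mathbf 1_{A^c}$ has expectation at most $(\Phi+\|s\|^2)/100$.

Altogether $0.99\,Q\le1.01\,\Phi+0.03\|s\|^2$, which implies (4). □

### 3.3 The convergence theorems

Fix an absolute constant $c_0\in(0,\min\{1,c_2\}]$ so small that $\eta_0\le c_0\beta$ implies $P_0\le P_1$.

**Theorem 3.1.** *Let Assumption 2.1 hold, $\sum_k\varepsilon_k<\infty$ and $\eta_0\le c_0(1-\gamma)$. Then, almost surely,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\big(f(x_k)-f_*\big)\le\frac{C\eta_0}{1-\gamma}\,\Delta.$$
*If $\Delta=0$, then almost surely $\sum_k(f(x_k)-f_*)<\infty$ and $x_k$ converges to a point of $X^*$.*

*Proof.* Use the pair of Lemma 3.5(i). Since $R_K$ is bounded, Lemma 3.2 shows that almost surely only finitely many indices are bad.

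By Lemma 2.1, $\Pi_k$ increases to a finite limit, and $\alpha_k=\lambda_{k-1}/\Pi_k$ decreases to a limit $\alpha_\infty>0$. Put $\Gamma=160\Delta/(\beta P_1)=C\eta_0\Delta/\beta$. For good $k$, (3) and (6) give
$$\mathbb E_kU_{k+1}\le U_k-\frac\beta8\Big(\alpha_k\big(F(x_k)-\Gamma\big)+\frac{\|s_k\|^2}{\Pi_k}\Big).\tag{7}$$
Let $\tau_l$ be the first bad index that is at least $l$, and let $Z$ be the lower limit in the statement. Summing (7) up to $\tau_l$ gives
$$\mathbb E_l\sum_{k=l}^K\mathbf 1_{\{k<\tau_l\}}\alpha_kF(x_k)\le\frac8\beta U_l+K\Gamma\alpha_l.$$
By Fatou's lemma, $\mathbb E_l[\mathbf 1_{\{\tau_j=\infty\}}\alpha_\infty Z]\le\Gamma\alpha_l$ whenever $j\le l$. Letting $l\to\infty$, Lévy's upward theorem gives $Z\le\Gamma$ almost surely on $\{\tau_j=\infty\}$. The union of these events has probability one, which proves the first claim.

Now let $\Delta=0$. By (7), $(U_{k\wedge\tau_l})_{k\ge l}$ is a nonnegative supermartingale for each $l$. Hence, almost surely, $V_k$ converges and $\sum_k(F(x_k)+\|s_k\|^2)<\infty$. It follows that $\|x_k-x^*\|$ converges almost surely.

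This holds simultaneously for all $x^*$ in a countable dense subset of $X^*$, and hence for all $x^*\in X^*$. The sequence $(x_k)$ is bounded and its cluster points lie in $X^*$, so it converges. □

**Theorem 3.2.** *Let $\varepsilon_k\to0$ and $\eta_0\le c_0\beta$. There is an integer $m\le C(1+M)$, equal to $0$ if $\eta_0\le c_0\beta^2$, with the following property. For every problem in $\mathcal C_d(\mu,L)$, every $K\ge1$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|x_K-x^*\|^2\le\|x_0-x^*\|^2\exp\Big(-\rho K+\frac D\alpha\,d^{m+1}(1+\mathcal E_K)\Big),$$
*where*
$$\frac1\rho=\frac8\beta\Big(\frac{4\beta^2}{\mu\lambda_{\min}}+5+3\gamma L\lambda_{\max}\Big).$$

*Proof.* Choose $m,T,\delta$ from Lemma 3.6 if $\eta_0\le c_0\beta^2$, and from Lemmas 3.4 and 3.5(ii) otherwise. In both cases (4) holds at good indices.

We have $\|x_k-x^*\|^2\le2F(x_k)/\mu$ and $F(x_{k-1})\le2F(x_k)+L\|s_k\|^2$. These give $\rho V_k\le\frac\beta8(\Phi_k+\|s_k\|^2)$. By (3) and (4), $\mathbb E_kU_{k+1}\le e^{-\rho}U_k$ for good $k$.

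For every $k$ we have $\beta\|x_k-x^*\|\le3\sqrt{V_k}$ and $G_k\le\lambda_{\max}L\|x_k-x^*\|$. So (3) also gives $\mathbb E_kU_{k+1}\le e^{D-\rho}U_k$.

Consequently $U_k\exp(\rho(k-1)-D\mathcal N_{k-1})$ is a nonnegative supermartingale, and its initial value is $U_1\le D\|x_0-x^*\|^2$. Apply Markov's inequality at level $\alpha/2$ to its value at $K$, and again to $\mathcal N_K$. The claim follows from Lemma 3.2 and $\log\Pi_K\le6(\mathcal E_K+R_K)$. □

**Remark 3.1.** If $\eta_1$ is of order $\beta$ and $\lambda_0\ge\eta_1/L$, then $1/\rho=O\big(L/\mu+(1+\gamma L\lambda_{\max})/\beta\big)$. For $\gamma=0$ this is $O(L/\mu)$, against $O(L^2/\mu^2)$ in [3], and neither $\mu$ nor strong convexity of the components is needed by the method. The price is a waiting time that depends on $d$. The next section shows that this price is real.

## 4 Lower bounds for SNGDh

In this section $(\varepsilon_k)$ is any positive sequence. Let $\hat\lambda_k$ be the stepsizes of a run without resets. They are nondecreasing and have a finite limit.

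Multiplying all $f_i$ by a constant, and dividing $\lambda_0$ and $\lambda_{\max}$ by it, leaves the iterates unchanged. We may therefore assume that $\hat\lambda_k\uparrow1$.

**Lemma 4.1.** *Let $0<a\le\beta$.*

*(i) Let $\psi:\mathbb R\to\mathbb R$ be $a$-strongly convex and $\beta$-smooth, with minimum $\psi(0)=0$. For "kicks" $\kappa_k\in\{0,1\}$, consider*
$$u_{k+1}=\gamma u_k+\psi'(y_k)-\kappa_k,\qquad y_{k+1}=y_k-\hat\lambda_ku_{k+1},\tag{8}$$
*and put $H_k=(u_k^2+2\psi(y_k)/\hat\lambda_k)^{1/2}$. Then $H_{k+1}\le H_k+2\kappa_k$. If $\kappa_k=\kappa_{k+1}=0$, then $H_{k+2}\le\vartheta H_k$, where $\vartheta<1$ depends only on $a,\beta,\lambda_0$.*

*(ii) Let $\chi_0=0$, $\chi_1=1$ and $\chi_{j+1}=(1+\gamma-a)\chi_j-\gamma\chi_{j-1}$. Each of the series $\sum_{j\ge1}a\chi_j^2$ and $\sum_{j\ge1}(\chi_j-\chi_{j-1})^2$ has terms at most $4$ and a finite sum greater than $1/(2\beta)$.*

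*Proof.* (i) Smoothness and $\hat\lambda_k\le1$ give
$$\frac2{\hat\lambda_k}\big(\psi(y_{k+1})-\psi(y_k)\big)\le-2(u_{k+1}-\gamma u_k+\kappa_k)u_{k+1}+\beta u_{k+1}^2\le\gamma u_k^2-u_{k+1}^2+2\kappa_k|u_{k+1}|.$$
Since $\hat\lambda_{k+1}\ge\hat\lambda_k$, we get $H_{k+1}^2\le H_k^2-\beta u_k^2+2\kappa_kH_{k+1}$. This proves the first claim.

Without kicks, $H_{k+2}^2\le H_k^2-\beta(u_k^2+u_{k+1}^2)$. Also $2a\psi(y_k)\le\psi'(y_k)^2\le2(u_k^2+u_{k+1}^2)$. These two inequalities prove the second claim.

(ii) The sequence $\chi$ solves (8) from rest with a single kick, $\psi(y)=ay^2/2$ and unit stepsizes. By (i), the terms are at most $4$ and decay geometrically.

Put $X=\sum\chi_j^2$, $X_1=\sum\chi_j\chi_{j+1}$ and $e=1+\gamma-a$. Multiplying the recurrence by $\chi_j$ and summing gives $(1+\gamma)X_1=eX$. Squaring it and summing gives $X-1=(e^2+\gamma^2)X-2e\gamma X_1$. The two sums are therefore
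$$aX=\frac{1+\gamma}{\beta(2+2\gamma-a)},\qquad2(X-X_1)=\frac2{\beta(2+2\gamma-a)}.\qquad\square$$

### 4.1 Stagnation for a polynomially long time

Curvature hidden in a rare *sample* is a known obstacle to adaptivity, see for instance [12, Theorem S.5]. In the following example all components are alike, and the curvature is revealed only by a rare *sequence* of samples.

**Theorem 4.1.** *Let $m=0$, or let $10^5\beta^2\le\eta_0\le\beta$ and $m=\lfloor M/1000\rfloor$. There are $\mu,L,D>0$ and $\nu\in(0,1)$ such that, for all large $d$, some problem in $\mathcal C_d(\mu,L)$ and some $x_0$ have the following property. With probability at least $3/4$, no reset occurs and*
$$\|x_k-x^*\|>\nu\|x_0-x^*\|\qquad\text{for all }k\le d^{m+1}/D.$$
*Every component of this problem is $\mu$-strongly convex.*

*Proof.* **Step 1: the problem.** If $m=0$, put $a=\min\{\eta_0,\beta\}$ and $b=0$. If $m\ge1$, put $a=(192\beta)^2$ and $b=(320m\beta)^2$. In the latter case $M\le\beta^{-1/2}$, and therefore
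$$a+10bm\sqrt\beta\le\eta_0,\qquad a+b\le\beta,\qquad32m\beta\le1.\tag{9}$$
These inequalities hold for $m=0$ as well.

Let $\tau=a\lambda_0^2/32$. Define $h$ by $h(0)=0$ and $h'(t)=\min\{1,t_+/\tau\}$, and put $w(y)=\frac b2(y-3/\sqrt a)_+^2$. For $x=(x^{(0)},\dots,x^{(d)})\in\mathbb R^{d+1}$ and $1\le i\le d$, set
$$q_i(x)=\frac a4\|x\|^2-x^{(i)},\qquad f_i(x)=\frac a4\|x\|^2+h(q_i(x))+\sum_{j=1}^dw(x^{(j)}).$$
Each $f_i$ is $\frac a2$-strongly convex and is minimized at $0$. We have $\|\nabla q_i\|^2=1+aq_i$, and $h''$ vanishes outside $[0,\tau]$. Hence $f_i$ is $L$-smooth with $L=2a+b+1/\tau$.

Let $\Psi(x)=\frac a2\|x\|^2+\sum_{j\ge1}w(x^{(j)})$, and let $e_0,\dots,e_d$ be the standard basis. Then
$$\nabla f_i(x)=\nabla\Psi(x)-e_i\qquad\text{whenever }q_i(x)\ge\tau.\tag{10}$$
The large curvature of $f_i$ lies in the region $0<q_i<\tau$. The role of $w$ is to keep repeatedly drawn coordinates out of this region.

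Take $x_0=e_0$. Until the end of Step 4, $x_k$ denotes the heavy ball sequence with stepsizes $\hat\lambda_k$ and gradients $\nabla\Psi(x_k)-e_{\xi_k}$. Each of its coordinates $j\ge1$ starts at rest and follows (8), with $\psi(y)=\frac a2y^2+w(y)$ and $\kappa_k=\mathbf 1_{\{\xi_k=j\}}$. We will show that, with high probability and for all $k\le K$,
$$\|x_k\|\ge\frac{\lambda_0}2,\qquad q_{\xi_k}(x_k)\ge\tau,\qquad q_{\xi_k}(x_{k-1})\ge\tau,\qquad\|\nabla\Psi(x_k)-\nabla\Psi(x_{k-1})\|\le\eta_0\|s_k\|.\tag{11}$$
The last two conditions are omitted for $k=0$.

**Step 2: a likely event.** In Steps 3 and 4 we fix a tolerance $\omega\in(0,1]$ and integers $J\le k_1$. They will depend neither on $d$ nor on the number $W$ defined next.

By Lemma 4.1(i), there is $W_0$ such that $W_0$ iterations without a kick reduce $H$ from $2m+3$ to at most $\omega$. Fix $W>\max\{J,(m+2)(W_0+1)\}$. Call iteration $l$ a *repeat* if $\xi_l$ occurs among the preceding $W$ indices. Given the past, this has probability at most $W/d$.

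Let $\Omega$ be the event that there is no repeat up to iteration $k_1$, and that every interval of at most $W$ iterations in $[0,K]$ contains at most $m$ repeats. Then
$$\mathbb P(\Omega^c)\le k_1W/d+(K+1)(W^2/d)^{m+1}.$$
This is at most $1/4$ for $K=\lfloor d^{m+1}/D\rfloor$, a suitable $D$, and all large $d$. We work on $\Omega$ from now on.

Each coordinate is kicked at most $m+1$ times in any $W$ consecutive iterations. We claim that, for every coordinate $j\ge1$,
$$H_k\le\omega+2\cdot\#\{\text{its kicks in the }W-1\text{ iterations before }k\}\le2m+3.\tag{12}$$
For $k<W$ this follows from $H_0=0$. For $k\ge W$, those $W-1$ iterations contain a kick-free run of length $W_0$. By induction, $H\le\omega$ at the end of that run, and (12) follows.

Let $I_k=\{k-W,\dots,k-1\}$. Call a coordinate *heavy* at time $k$ if it is drawn at a repeat in $I_k$. There are at most $m$ heavy coordinates, and together they receive at most $2m$ kicks in $I_k$. By (12),
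$$\sum_{\text{heavy}}H_k\le5m.\tag{13}$$
Every other coordinate is kicked at most once in $I_k$, so it has $H_{k-1},H_k\le3$. Note that $H\le3$ implies $|y|\le3/\sqrt a$, and hence $w'(y)=0$.

**Step 3: before the first repeat.** Suppose that there is no repeat up to iteration $k$. This covers $k\le k_1$, and it covers all $k\le K$ if $m=0$.

For $1\le l\le k$, coordinate $\xi_{l-1}$ has $H_{l-1}\le\omega$. After its kick it is at least $\lambda_0/2$, provided that $\omega$ is small. Together with $\|x_0\|=1$, this gives $\|x_l\|\ge\lambda_0/2$ for all $l\le k$.

Coordinate $\xi_k$ has modulus at most $\omega/\sqrt a\le\tau$ at times $k-1$ and $k$, again for small $\omega$. At both points, therefore, $q_{\xi_k}\ge a\lambda_0^2/16-\tau=\tau$. There are no heavy coordinates, so $\nabla\Psi(x_k)-\nabla\Psi(x_{k-1})=as_k$. This proves (11).

**Step 4: later iterations.** Let $m\ge1$. Choose $J$ so that the $J$-th partial sums of both series in Lemma 4.1(ii) exceed $1/(2\beta)$. By (9), both still exceed $1/(4\beta)$ after any $2m$ terms are deleted.

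For all but at most $2m$ values $j\in\{1,\dots,J\}$, the coordinate $\xi_{k-j}$ is not heavy at time $k$. These coordinates are distinct. Each has $H_{k-j}\le\omega$, and from time $k-j$ to time $k$ it receives one kick and stays where $w'=0$. As $\omega\to0$ and $k\to\infty$, its entries in $x_k$ and $s_k$ therefore tend uniformly to $\chi_j$ and $\chi_j-\chi_{j-1}$. So we can fix $\omega$ and $k_1$ such that
$$a\|x_k\|^2\ge\frac1{4\beta},\qquad\|s_k\|^2\ge\frac1{4\beta}\qquad\text{for }k_1\le k\le K.$$
In particular $\|x_k\|\ge1/2$. By (13), every coordinate $i\ge1$ satisfies
$$x_k^{(i)}\le\frac3{\sqrt a}+\frac{5m}{\sqrt b}=\frac1{32\beta}.$$
Thus $q_i(x_k)\ge\frac1{32\beta}\ge\tau$ for all $i$ and all these $k$. Only heavy coordinates contribute through $w'$, so (13) and (9) give
$$\|\nabla\Psi(x_k)-\nabla\Psi(x_{k-1})\|\le a\|s_k\|+5bm\le\big(a+10bm\sqrt\beta\big)\|s_k\|\le\eta_0\|s_k\|.$$
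This proves (11) for $k_1<k\le K$.

Finally, (10), (11) and $\hat\lambda_k\le1$ show by induction that, on $\Omega$, Algorithm 1 performs no reset up to iteration $K$ and generates exactly this sequence. Take $\nu=\lambda_0/3$. □

### 4.2 Divergence above $2(1-\gamma)$

Second-moment calculations are a standard way to expose the limits of stochastic momentum on least squares, see [13]. We need an almost sure statement, and we obtain it from concentration in high dimension.

**Theorem 4.2.** *Let $\eta_0>2(1-\gamma)$. There are $\mu,L>0$ such that, for all large $d$, $\mathcal C_d(\mu,L)$ contains a quadratic problem with $x^*=0$ on which, for every $x_0\ne0$, no reset occurs and $\|x_k\|+\|x_{k-1}\|\to\infty$ almost surely.*

*Proof.* If $\gamma=0$, take every $f_i(x)=\ell x^2/2$, where $\ell\in(2,\eta_0]$ and $\ell\hat\lambda_k\ne1$ for all $k$.

Let $\gamma>0$. Put $\ell=\eta_0$, and choose an integer $q$ with $a:=\ell/q\le\beta$ and $\ell(1-1/q)>2\beta$. Let $n$ be a large multiple of $q$, and let $P$ be a uniformly random orthogonal projection of rank $n/q$ in $\mathbb R^n$.

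For a unit vector $x$, the variable $\langle Px,x\rangle$ has a beta distribution with mean $1/q$ and variance at most $1/(2n)$. By polarization, $\mathbb E\langle(P-I/q)x,y\rangle^2\le1/(2n)$ for all unit $x,y$. The law of large numbers, applied to the products of entries of $P-I/q$, now gives for all large $d$ projections $P_1,\dots,P_d$ with
$$\frac1d\sum_i\langle(P_i-I/q)x,y\rangle^2\le\frac{\|x\|^2\|y\|^2}n\qquad\text{for all }x,y.\tag{14}$$
Take $f_i(x)=\frac\ell2\|P_ix\|^2$. By (14), $f$ is $\ell(1/q-n^{-1/2})$-strongly convex. No reset occurs, because $\hat\lambda_k\ell\le\eta_0$.

First consider a step of length $1$ from the state $z=(x,v)$ with index $i$. It produces
$$z'=\mathcal Mz+(-u,u),\qquad u=\ell(P_i-I/q)x,$$
where $\mathcal M(x,v)=((1-a)x-\gamma v,\ \gamma v+ax)$. For $\varrho>1$, define
$$\mathcal Q(z)=\sum_{j\ge0}\varrho^{-j}\|(\mathcal M^jz)_1\|^2,$$
where the subscript selects the first block. This form is finite by Lemma 4.1 and positive definite because $\gamma>0$. It is equivalent to $\|z\|^2$ with constants independent of $n$. Moreover,
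$$\mathcal Q(\mathcal Mz)=\varrho\big(\mathcal Q(z)-\|x\|^2\big),\qquad\mathcal Q(-u,u)=\Sigma_\varrho\|u\|^2,\qquad\Sigma_\varrho=\sum_{j\ge0}\varrho^{-j}\chi_{j+1}^2.$$
Since $P_i^2=P_i$, we also have
$$\|u\|^2=a\ell(1-1/q)\|x\|^2+\ell(1-2/q)\langle u,x\rangle.$$
By Lemma 4.1(ii), $\Sigma_1a\ell(1-1/q)>1$. We can therefore fix $\varrho>1$ with $\Sigma_\varrho a\ell(1-1/q)\ge\varrho$. Expanding $\mathcal Q(z')$ gives
$$\mathcal Q(z')\ge\varrho\,\mathcal Q(z)+\langle u,y\rangle,$$
where $y$ is a linear combination of $x$ and $v$ whose coefficients are independent of $i$ and $n$.

Return to the actual stepsizes, and put $Y_k=\mathcal Q(x_{k+1},v_{k+1})/\mathcal Q(x_k,v_k)$ with $v_0=0$. The step maps and their inverses are uniformly bounded, so $1/D\le Y_k\le D$. Replacing the step length $1$ by $\hat\lambda_k$ changes $Y_k$ by at most $D(1-\hat\lambda_k)$. The logarithm is Lipschitz on $[1/D,\infty)$, so (14) yields
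$$\mathbb E_k\log Y_k\ge\log\varrho-D\big(n^{-1/2}+1-\hat\lambda_k\big).$$
Fix $n$ so large that this is at least $\frac12\log\varrho$ for all large $k$. By the strong law for bounded martingale differences, $\mathcal Q(x_k,v_k)$ grows geometrically almost surely. Since $v_k=-s_k/\hat\lambda_{k-1}$, the claim follows. □

### 4.3 The complexity exponent

**Theorem 4.3.** *Let $\sum_k\varepsilon_k<\infty$, and let $\lambda_0,\lambda_{\max},\eta_1$ be any values allowed in Algorithm 1. Then:*

*(i) $p=1$ if $\eta_0\le c_0(1-\gamma)^2$;*

*(ii) if $10^5(1-\gamma)^2\le\eta_0\le c_0(1-\gamma)$, then*
$$\frac1{1000}\cdot\frac{\eta_0^{1/3}}{(1-\gamma)^{5/6}}\ \le\ p\ \le\ C\,\frac{\eta_0^{1/3}}{(1-\gamma)^{5/6}};$$

*(iii) $p=\infty$ if $\eta_0>2(1-\gamma)$.*

*Moreover, $p\ge1$ for every choice of the parameters.*

*Proof.* Theorem 3.2 with $\alpha=1/3$ gives the upper bounds in (i) and (ii), where we use that $M\ge1$ in case (ii). Theorem 4.1 gives $p\ge1$ in all cases, and $p\ge\lfloor M/1000\rfloor+1$ in case (ii).

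If $N_d$ were finite, two consecutive iterates would both have error at most $\nu\|x_0-x^*\|$ with probability at least $1/3$, at all large times. Under the hypothesis of (iii), this contradicts Theorem 4.2. □

**Remark 4.1.** The stochastic experiments in [5] use $\varepsilon_k=k^{-0.9}$, which is not summable. Theorems 4.1 and 4.2 apply unchanged, and Theorem 3.2 applies with $\mathcal E_K=O(K^{0.1})$. The bounds of Theorem 4.3 therefore remain true once the upper bounds are multiplied by $10/9$.

## 5 Conclusions

On smooth convex finite sums, the secant test of SNGDh finds a stable stepsize without any knowledge of the problem, provided that its threshold is a small multiple of $1-\gamma$. To do so it may have to wait until one index is drawn many times in quick succession. A threshold that is a small multiple of $(1-\gamma)^2$ reduces the wait to order $d$, and no choice of parameters improves on that order.

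Our absolute constants are not optimized, so the intermediate regime describes the limit $\gamma\to1$. We have not determined $p$ in the two constant-factor gaps between the regimes. The pair $\eta_0=0.2$, $\gamma=0.9$ used in [5] lies exactly on the boundary $\eta_0=2(1-\gamma)$ of the divergence result. The Nesterov variant SNGDn is not covered by our analysis.
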